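# Tight Size–Distortion Bounds for Group Steiner Tree Sparsifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Steiner Tree (GST) problem asks for a cheapest tree joining a root to every one of several groups of vertices in an undirected $n$-vertex graph. Embedding the graph into a tree metric loses a factor $\Theta(\log n)$. To avoid this loss, Chalermsook, Das, Laekhanukit and Vaz [SODA'17] introduced *GST-tree-sparsifiers*: degree-constrained trees, possibly much larger than the graph, whose admissible subtrees represent all solutions up to a distortion $\alpha$. They built lossless sparsifiers of polynomial size for bounded treewidth, and asked whether every graph has one of constant distortion and polynomial size.

We show that the answer is no, and we determine the trade-off. For every $1\le\alpha\le\log n$, some instances require size $n^{\Omega(\log(2\log n/\alpha))}$. The bound is unconditional and allows any height and any degree constraints. Hence polynomial size forces distortion $\Omega(\log n)$, which metric-tree embedding already achieves.

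For edge costs and $\alpha\ge1+\varepsilon$, with $\varepsilon>0$ fixed, we give a matching construction, in which passing between graph and tree may reach additional groups. In particular, the optimal size for every constant distortion above one is $n^{\Theta(\log\log n)}$.

## 1 Introduction

An instance of GST consists of an undirected graph $G=(V,E)$ on $n$ vertices, a root $r$, and groups $S_1,\dots,S_k\subseteq V$. Nonnegative costs are placed on the edges (EW-GST) or on the nodes (NW-GST). A solution is a tree that contains $r$ and meets every group.

Garg, Konjevod and Ravi [9] gave an $O(\log n\log k)$-approximation on trees. Metric-tree embedding [8] extends it to all edge-weighted graphs, at the price of another factor $O(\log n)$. Hajiaghayi and Yun [12] recently removed this factor by a direct search, and Belgi and Nutov [3] improved the ratio to $O(\log^2k)$. These algorithms leave open whether the *reduction to trees* has to lose a logarithm.

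**Previous Techniques and Barriers.** The classical lower bounds for tree embeddings assume that each vertex appears once in a tree, and they can fail when copies are allowed. Bartal and Mendel [2] showed that bounded-degree expanders embed with copies into polynomial-size trees, with constant distortion on paths.

Chalermsook et al. [6] went further by allowing degree constraints. Their trees have nodes that select one child and nodes that require all children, so a tree can guess information and make several subtrees agree on it. For treewidth $t$ they obtained distortion $1$ with size $n^{\tilde O(t^2)}$. This includes the diamond graphs, another standard obstacle to tree embedding. Their main open question is whether constant distortion and polynomial size are possible in general. They also point out that distortion $\log^{1-\varepsilon}n$ would already beat metric-tree embedding.

### 1.1 Our Contributions

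An $(\alpha,\beta)$-sparsifier has distortion $\alpha$ and at most $\beta$ nodes; see Section 2. Our main result rules out both targets.

**Theorem 1.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $1\le\alpha\le\log n$, some EW-GST instance with at most $n$ vertices and singleton groups has no $(\alpha,\beta)$-sparsifier with*
$$\beta<n^{c\log(2\log n/\alpha)}.$$
*The same holds for NW-GST.*

For edge costs the bound is tight.

**Theorem 1.2.** *Fix $0<\varepsilon\le1$ and let $1+\varepsilon\le\alpha\le\log n$. Every $n$-vertex EW-GST instance has an $(\alpha,\beta)$-sparsifier, in the sense of Definition 1, of height $O_\varepsilon(\log n)$ with*
$$\beta=n^{O_\varepsilon(\log(2\log n/\alpha))}.$$
*It can be built deterministically in time polynomial in $\beta$ and the input size.*

**Corollary 1.1.** *For EW-GST, the best worst-case distortion at polynomial size is $\Theta(\log n)$. For fixed $\varepsilon>0$ and $1+\varepsilon\le\alpha\le\log^{1-\varepsilon}n$, the best worst-case size is $n^{\Theta(\log\log n)}$.*

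The theorem of [6] carries the lower bound over to hosts of bounded treewidth. An *embedding with copies* of $G$ is a rooted graph $G'$ with a root-preserving map $V(G')\to V$ that does not increase distances. Its distortion is at most $\alpha$ if the vertices of every rooted tree $H\subseteq G$ lie in the image of a rooted tree of $G'$ of cost at most $\alpha c(H)$.

**Corollary 1.2.** *For fixed $t$, every distortion-$\alpha$ embedding with copies of the edge-weighted instance of Theorem 1.1 into a graph of treewidth $t$ has $n^{\Omega_t(\log(2\log n/\alpha))}$ vertices.*

Indeed, lift the groups to $G'$. The lossless sparsifier of $G'$ from [6] has size $|V(G')|^{O_t(1)}$, and it is a distortion-$\alpha$ sparsifier of $G$.

These results concern representations. They give no new approximation ratio or hardness of approximation for GST.

### 1.2 Overview of Our Techniques

The hard graph is built by repeatedly replacing edges with layered gadgets. We represent a random path of this graph in the sparsifier. We then resample the representation from the top down, preserving the probability of every node but destroying correlations between siblings. The result is still admissible and has the same expected cost.

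After resampling, two consecutive pieces of the path usually fit together only if their common ancestor knows the vertex where they meet. Pieces that do not fit are expensive to connect, so most pieces must fit. In a gadget with $m$ layers, this forces a typical leaf to know $\Omega(\log m)$ vertices. A leaf of a tree of size $N$ can know only $O(\log N)$ bits in total.

The main difficulty is that resampling may spread the path over many thin strands. Thin strands can fit together by chance unless the layers are wide, and making all layers wide would leave too few levels for a tight bound. We therefore interleave gadgets of many sizes, with the large ones rare. A concave potential shows that the thickness of a strand changes slowly. A typical strand thus meets a gadget matched to its thickness, and the information needed there makes up for the rarity of that gadget.

For the upper bound, we cut a solution recursively and guess each cut point only approximately. Guesses are charged to the growth of balls, and cheap guesses are made first. These ideas appear in the representation of tours by Hajiaghayi and Yun [12], which uses acyclic graphs and retains a constant fraction of the groups. We need a tree that retains all groups. To reach distortion $1+\varepsilon$ we must also handle branching solutions, for which we prove a simultaneous version of the Borchers–Du decomposition [4].

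### 1.3 Further related work

**Embeddings.** Carroll and Goel [5] proved logarithmic lower bounds for random embeddings, without copies, into families that exclude a minor. Measuring excess length scale by scale in edge-substitution graphs follows the coarse differentiation method of Lee and Raghavendra [13]. Grandoni, Laekhanukit and Li [11] use degree-constrained trees of quasi-polynomial size for general directed graphs.

**Formula Lower Bounds.** The logarithmic cost of splitting a layered graph is familiar from exact monotone computation [14]. In our setting the tree may err by a large factor. Our partition into dense events adapts that of Göös, Pitassi and Watson [10], and our grouping of nodes by probability follows [9].

## 2 Preliminaries

Logarithms are binary. Let $T$ be a rooted tree with nonnegative edge costs and an integer $\phi(v)$ at each node. A subtree is *canonical* if it contains the root, and exactly $\phi(v)$ children of each of its nodes $v$. A node is *pick-one* if $\phi(v)=1$, and *pick-all* if $\phi(v)$ is its number of children. These two kinds can simulate an unconstrained node.

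**Definition 1.** An $(\alpha,\beta)$-*sparsifier* is such a tree $T$ on at most $\beta$ nodes, together with sets $S_1',\dots,S_k'\subseteq V(T)$, satisfying the following.

- *Completeness.* For every subgraph $H\subseteq G$, some canonical subtree of cost at most $\alpha c(H)$ meets $S_i'$ whenever $H$ connects $r$ to $S_i$.
- *Soundness.* For every canonical subtree $Q$, some subgraph of cost at most $c(Q)$ connects $r$ to $S_i$ whenever $Q$ meets $S_i'$.

The definition in [6] also requires height $O(\log n)$, and that exactly the same groups be reached on both sides. Theorem 1.1 therefore applies to it. Theorem 1.2 permits additional groups to be reached, which does not affect the reduction from GST.

We use two known results.

**Theorem 2.1 ([15]).** *If $y\in[0,1]^U$ has integer sum $\phi$, there is a random $\phi$-subset $A\subseteq U$ with $\Pr[u\in A]=y_u$ and $\Pr[u,u'\in A]\le y_uy_{u'}$ for all $u\ne u'$.*

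**Theorem 2.2 ([1, Theorem 3.1]).** *Suppose finitely many points arrive on a line in a given order. They can be colored with $g$ colors so that, at every time, any $3g-2$ consecutive arrived points include all colors.*

## 3 Constructing the hard instances

Throughout this section, $m$ is an integer exceeding a large absolute constant, $h$ is an integer, and $1\le\alpha\le h/m^6$. All hidden constants are absolute.

### 3.1 Layered Gadgets

Put $w_i=m^{2^i}$. A *level* $j\in[h]$ has *type* $i$ if $4^i$ divides $j$ and $4^{i+1}$ does not. For such a level, set
$$m_j=w_i,\qquad q_j=m_j^{88},\qquad\theta_j=m_j^{-21}.$$
Let $\ell_j=m_{j+1}\cdots m_h$, so that $\ell_h=1$, and let $L=\ell_0$.

The level-$j$ gadget has layers $0,\dots,m_j$. The first and last layers are single vertices, and the others are copies of $[q_j]$. Consecutive layers are completely joined. The edges between layers $s-1$ and $s$ form *slot* $s$.

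Let $G_0$ be one edge with endpoint $r$. Obtain $G_j$ by replacing every edge of $G_{j-1}$ with a level-$j$ gadget, oriented away from $r$. Obtain $G$ by subdividing every edge of $G_h$ into two edges of cost $1/2$. The subdividing vertices are *sites*, and each site is a group.

At most $h/4^i$ levels have type $i$, so $\prod_jm_j\le m^{2h}$. Thus
$$|V(G)|\le3\prod_jm_jq_j^2\le3m^{354h}.\tag{1}$$

A *cell of depth $j$* is the subgraph of $G$ that grows from an edge of $G_j$. The ends of that edge are its *terminals*. They are at distance $\ell_j$, and they separate the interior of the cell from the rest of $G$. The *children* of a cell are the cells one level deeper inside it. The *address* of a cell is the sequence $(s_1,\dots,s_j)$ of slots leading to it.

**The random path.** For every address $a$ of depth $j-1$ and every $1\le s<m_j$, take an independent uniform variable $X_{a,s}\in[q_j]$. We call it a variable of level $j$. These variables define a path $P_X$ from $r$: in its cell with address $a$, the path uses vertex $X_{a,s}$ of layer $s$. It has cost $L$, contains $L$ sites, and uses one cell of every address.

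The variables *relevant* to $(s_1,\dots,s_j)$ are those of the form $X_{(s_1,\dots,s_{t-1}),s}$ with $t\le j$ and $s\in\{s_t-1,s_t\}$. There is at least one at each level $t\le j$. The path uses a given cell exactly when the variables relevant to its address take prescribed values.

**Normalizing the sparsifier.** Take a distortion-$\alpha$ sparsifier of size $\beta$. Replace each node $v$ with a pick-all node whose children are $v$ and one new pick-one node for every site $z$ with $v\in S_z'$. That new node has two leaf children, one labelled $z$ and one blank. All added edges cost zero.

The resulting tree $T$ has $N=O(|V(G)|\beta)$ nodes, and it is sound with respect to its labels. For every $X$, fix a canonical subtree $Q_X$ of cost at most $\alpha L$ that has exactly one labelled leaf for each site of $P_X$, and no other labelled leaf.

**Proposition 3.1.** $\log N\ge5h\log^2m$.

Put $D=2\log N+1$. We may assume $D\le hm$, since otherwise the proposition is immediate.

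### 3.2 What a node knows

A nonempty event $\Omega$ *fixes* a variable if the variable is constant on $\Omega$. For a set $I$ of variables, let $q_I$ and $\theta_I$ be the products of the corresponding $q_j$ and $\theta_j$. Call $\Omega$ *dense* if
$$\Pr[X_I=y\mid\Omega]\le\theta_I$$
for every set $I$ of unfixed variables and every assignment $y$.

Any event can be partitioned into dense events. If $(I,y)$ is the first violation, ask whether $X_I=y$, and recurse on both answers. Both parts are nonempty, so the process ends.

We define a tree of *states* $(v,\Omega)$, where $v\in V(T)$. Its root consists of the root of $T$ and the whole probability space. For every child $u$ of $v$, partition $\Omega\cap\{u\in Q_X\}$ as above. Each part $\Omega'$ gives a child state $(u,\Omega')$.

For a state $\sigma=(v,\Omega)$, write $p(\sigma)=\Pr[\Omega]$, and let $f_\sigma(j)$ count the level-$j$ variables that $\Omega$ fixes. A variable fixed by a state is fixed by all its descendants.

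**Lemma 3.1.** *The states with $p(\sigma)<N^{-2}$ have total probability at most $1$.*

*Proof.* Fix $v$. The questions asked along the path to $v$ form a binary decision tree, and the states at $v$ are among its leaves. At a question $(I,y)$, give the answer yes weight $\theta_I/4$ and the answer no weight $1-\theta_I/4$. The products of weights along the paths to these leaves sum to at most $1$.

On any one path, the sets $I$ answered yes are disjoint, so $p(\sigma)\le\prod_{\rm yes}q_I^{-1}$. Also $p(\sigma)\le\prod_{\rm no}(1-\theta_I)$. Therefore
$$p(\sigma)^{1/2}\le\prod_{\rm yes}q_I^{-1/4}\prod_{\rm no}(1-\theta_I)^{1/4}\le\prod_{\rm yes}\frac{\theta_I}4\prod_{\rm no}\Big(1-\frac{\theta_I}4\Big).$$
Summing over all states gives $\sum_\sigma p(\sigma)^{1/2}\le N$. The lemma follows, since $p(\sigma)\le p(\sigma)^{1/2}/N$ for the states in question. ∎

A *mark* is a state at a labelled leaf with $p(\sigma)\ge N^{-2}$. We regard it as located at the site given by the label. Every mark satisfies
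$$\sum_{j=1}^hf_\sigma(j)\log q_j\le2\log N.\tag{2}$$
Our goal is to find a mark for which the left side is large.

### 3.3 Resampling a canonical subtree

Activate the root state. At an active state $(v,\Omega)$, apply Theorem 2.1 to the children $u$ of $v$, with $y_u=\Pr[u\in Q_X\mid\Omega]$. These numbers sum to $\phi(v)$. For each selected $u$, independently activate one child state $(u,\Omega')$ with probability proportional to $\Pr[\Omega']$. Continue independently below the activated states.

Each state $\sigma$ is active with probability $p(\sigma)$. The nodes of the active states form a canonical subtree of expected cost $\mathbb E\,c(Q_X)$. By soundness, there is a connected subgraph $F$ containing $r$ and the sites of all active marks, with
$$\mathbb E\,c(F)\le\alpha L.\tag{3}$$

Let $M(C)$ count the active marks in a cell $C$. For an active mark $\sigma$, let $C_j(\sigma)$ be its depth-$j$ cell, and define its *sparsity* at depth $j$ by
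$$x_j(\sigma)=\ell_j/M(C_j(\sigma)).$$
We average over active marks using
$$\mathbb E^*[Z]=\frac1L\,\mathbb E\sum_{\text{active marks }\sigma}Z(\sigma),$$
and write $\Pr^*$ when $Z$ is an indicator. By Lemma 3.1, $1/2\le\mathbb E^*[1]\le1$.

**Pairs of marks.** Classify states by the interval $(2^{-s-1},2^{-s}]$ containing their probability. A *head* is the root state, or a state whose class differs from that of its parent. A mark has at most $D$ heads among its ancestors, itself included.

Let $\gamma$ be the lowest common ancestor of two marks $\sigma,\sigma'$, possibly equal. Let $\eta$ be the lowest head at or above $\gamma$; we call it the head of the pair. Theorem 2.1 gives
$$\Pr[\sigma,\sigma'\text{ active}]\le\frac{p(\sigma)p(\sigma')}{p(\gamma)}\le\frac{2p(\sigma)p(\sigma')}{p(\eta)}.\tag{4}$$

For a head $\eta=(v,\Omega)$, let $\nu_\eta(C)$ be the sum of $p(\sigma)/p(\eta)$ over the marks in $C$ that descend from $\eta$. Put $W_\eta=\nu_\eta(G)$. The subtree $Q_X$ has $\ell_j$ labels in a depth-$j$ cell if $P_X$ uses that cell, and none otherwise. Hence
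$$\nu_\eta(C)\le\ell_j\Pr[P_X\text{ uses }C\mid\Omega],\qquad\sum_\eta p(\eta)W_\eta\le DL.\tag{5}$$
In particular, $\nu_\eta$ sums to at most $\ell_j$ over the cells with a given address of depth $j$.

### 3.4 Coincidences are rare

Let $\sigma,\sigma'$ be marks in the same depth-$(j-1)$ cell, with address $a$. Suppose their depth-$j$ cells lie in slots $s$ and $s+1$, respectively, and share a terminal. If the lowest common ancestor of the marks does not fix $X_{a,s}$, call $\sigma'$ a *chance partner* of $\sigma$ at level $j$. An active mark is *exposed* at level $j$ if it has more than $\ell_j/m_j^7$ active chance partners there.

**Lemma 3.2.** *We have*

- *(a) $\sum_{j=0}^h\Pr^*[x_j<m^{-3}]\le12h/m$;*
- *(b) $\sum_{j\text{ of type }i}\Pr^*[\text{exposed at level }j]\le12h/w_i$ for every $i$.*

*Proof.* For a state $\eta$ and an address $a$, let $\pi_\eta(a)=\theta_I$, where $I$ consists of the variables relevant to $a$ that $\eta$ does not fix. By density, $\pi_\eta(a)$ bounds the conditional probability that $P_X$ uses any given cell with address $a$. Setting $f_\eta(0)=1$, we claim
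$$\sum_{a\text{ of depth }j}\pi_\eta(a)\le\Lambda_\eta(j):=\sum_{t=0}^j2^{t-j+1}f_\eta(t).\tag{6}$$
Group the addresses by the last level $t$ at which a relevant variable is fixed, with $t=0$ if there is none. Group $t$ has at most $2f_\eta(t)m_{t+1}\cdots m_j$ addresses. Each has $\pi_\eta(a)\le\theta_{t+1}\cdots\theta_j$. Since $m_u\theta_u\le1/2$ at every level $u$, the claim follows.

The quantity $\Lambda_\eta(j)$ does not decrease down the state tree. For a mark $\sigma$, (2) gives $\sum_j\Lambda_\sigma(j)\le4D$, so $\Lambda_\sigma(j)>B$ for at most $4D/B$ values of $j$. We also use the geometric-series bound
$$\sum_j\min\{W^2/\ell_j,\;B\ell_j\}\le4\sqrt B\,W\qquad(B>0).\tag{7}$$

(a) For each $j$, count the ordered pairs of active marks $(\sigma,\sigma')$ in a common depth-$j$ cell with $\Lambda_\sigma(j)\le m^2$. Give each pair weight $1/\ell_j$. The head $\eta$ of such a pair has $\Lambda_\eta(j)\le m^2$, so (5) and (6) give
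$$\sum_{C\text{ of depth }j}\nu_\eta(C)^2\le\min\{W_\eta^2,\;m^2\ell_j^2\}.$$
By (4), (5) and (7), the expected total weight is at most $8mDL$. A counted mark with $x_j<m^{-3}$ contributes more than $m^3$ at depth $j$. The sum in (a) is therefore at most $4D/m^2+8D/m^2\le12h/m$.

(b) Write $w=w_i$. For each level $j$ of type $i$, count the active pairs $(\sigma,\sigma')$ in which $\sigma'$ is a chance partner of $\sigma$ and $\Lambda_\sigma(j-1)\le w^2$. Again use weight $1/\ell_j$.

The mark $\sigma$ determines the parent cell, its address $a$, and the required value of $X_{a,s}$. The head $\eta$ of the pair does not fix this variable. By (5) and density, the possible partners with head $\eta$ satisfy
$$\sum_{\sigma'}p(\sigma')/p(\eta)\le\ell_j\theta_j\pi_\eta(a).$$
The marks $\sigma$ below $\eta$ with parent address $a$ have total $p(\sigma)/p(\eta)$ at most $w\ell_j$. Summing over $a$, the pairs with head $\eta$ satisfy
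$$\sum\frac{p(\sigma)p(\sigma')}{p(\eta)^2}\le\min\{W_\eta^2,\;w^{-18}\ell_j^2\}.$$
The expected total weight is thus at most $8w^{-9}DL$. A counted exposed mark contributes more than $w^{-7}$. The sum in (b) is at most $4D/w^2+8D/w^2\le12h/w$. ∎

### 3.5 Consequences of soundness

Define the *time* of a vertex to be its distance from $r$ in $G$. Let $\operatorname{span}(C)$ be the largest difference in time between the ends of a simple path in $F\cap C$ that starts at a terminal of $C$. It is zero if there is no such path. Since $F$ is connected and contains $r$, the span is at least the distance from any active mark in $C$ to the nearer terminal.

**Lemma 3.3.** *In every cell of depth less than $h$, some children can be declared* main *so that:*

1. *each slot has at most one main child;*
2. *main children in consecutive slots share a terminal;*
3. *the spans of all non-main cells of positive depth sum to at most $\frac32c(F)$.*

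*Proof.* Let $C$ have depth $j-1$. If its span is zero, declare no child main. Otherwise take a path attaining the span with as few edges as possible. By symmetry, assume that it starts in layer $0$.

Put $u=\lceil\operatorname{span}(C)/\ell_j\rceil$. The path is strictly farthest from its start at its last vertex. It therefore crosses distinct children completely in slots $1,\dots,u-1$, and then ends with a piece of one child in slot $u$. Each slot below $u$ is crossed an odd number of times.

Declare main the last child, and the crossed child in each slot that is crossed exactly once. Property 1 is clear. After its only crossing of a slot, the path continues into the next slot, which gives property 2.

Every remaining slot below $u$ contains at least three non-main children of span $\ell_j$. Hence
$$\operatorname{span}(C)\le\sum_{e\text{ main}}\operatorname{span}(e)+\frac13\sum_{e\text{ non-main}}\operatorname{span}(e).$$
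So $\sum_e\operatorname{span}(e)-\operatorname{span}(C)$ is at least two thirds of the total span of the non-main children. Summed over all $C$, these differences telescope to at most the total span at depth $h$, which is at most $c(F)$. ∎

Let $C$ have depth $j-1$ and $M(C)>0$. Put $u_s=m_jM(e)/M(C)$ if slot $s$ has a main child $e$, and $u_s=0$ otherwise. A mark in that main child has $x_{j-1}/x_j=u_s$. Define the *imbalance*
$$\Delta(C)=1-\frac1{m_j}\sum_su_s^{2/3}.$$
Call slot $s$ *$\delta$-balanced* if $|u_s-1|\le\delta$.

**Lemma 3.4.** *We have $\Delta(C)\ge0$. For $0<\delta\le1/2$, both of the following fractions are $O(\Delta(C)/\delta^2)$: the fraction of slots that are not $\delta$-balanced, and the fraction of active marks of $C$ outside the main children of $\delta$-balanced slots.*

*Proof.* Let $\bar u\le1$ be the average of the $u_s$. Then
$$\Delta(C)=\frac23(1-\bar u)+\frac1{m_j}\sum_s\psi(u_s),\qquad\psi(u)=\frac{(1-u^{1/3})^2(1+2u^{1/3})}3.$$
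Here $1-\bar u$ is the fraction of marks in non-main children, and $u_s/m_j$ is the fraction in the main child of slot $s$. Finally, $|u-1|>\delta$ implies $\psi(u)=\Omega(\delta^2\max\{1,u\})$. ∎

The next lemma says that imbalance is small on average, and smaller still on thin strands.

**Lemma 3.5.** $\displaystyle\sum_{j=0}^{h-1}\mathbb E^*\big[x_j^{1/3}\Delta(C_j)\big]=O(h/m^2)$.

*Proof.* For a depth-$j$ cell write $\ell(C)=\ell_j$, and put $\Phi(C)=\ell(C)^{1/3}M(C)^{2/3}$. The sum in the lemma equals $\frac1L\mathbb E\sum_C\Phi(C)\Delta(C)$. The main children of $C$ have total potential $\Phi(C)(1-\Delta(C))$, so
$$\sum_C\Phi(C)\Delta(C)\le\Phi(G)+\sum_{e\text{ non-main}}\Phi(e).$$
By concavity, $\mathbb E\,\Phi(G)\le L$. Hölder's inequality, over the non-main cells with $M(e)>0$, gives
$$\mathbb E\sum_e\Phi(e)\le\Big(\mathbb E\sum_e\operatorname{span}(e)\Big)^{1/3}\Big(\mathbb E\sum_eM(e)\sqrt{\ell(e)/\operatorname{span}(e)}\Big)^{2/3}.$$
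The first expectation on the right is $O(\alpha L)$, by Lemma 3.3 and (3).

For the second, bound the span from below by each mark's distance to the nearer terminal. Each of the $L$ site times carries at most one active mark in expectation. Depth $j$ thus contributes at most
$$\frac L{\ell_j}\cdot2\sum_{t=1}^{\ell_j}\sqrt{\frac{\ell_j}{t-1/2}}=O(L).$$
The sum in the lemma is therefore $O(1+\alpha^{1/3}h^{2/3})=O(h/m^2)$. ∎

### 3.6 Proof of Theorem 1.1

We first show that fitting pieces together requires many fixed variables.

**Lemma 3.6.** *Let $a$ be an address of depth $j-1$, let $J$ be an interval of slots, and let $\sigma_s$, $s\in J$, be distinct marks. Suppose that the lowest common ancestor of $\sigma_s$ and $\sigma_{s+1}$ fixes $X_{a,s}$ whenever $s,s+1\in J$. Then $\sum_{s\in J}2^{-f_{\sigma_s}(j)}\le1$.*

*Proof.* We prove the stronger inequality in which only the variables $X_{a,s}$ with $s,s+1\in J$ are counted. It is trivial for $|J|=1$. Otherwise, the lowest common ancestor of all the marks is also that of some consecutive pair $\sigma_s,\sigma_{s+1}$. Every one of the marks therefore fixes $X_{a,s}$. Split $J$ after $s$ and apply induction. Because of this additional fixed variable, each part contributes at most $1/2$. ∎

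Define the ranges $R_0=[m^{-3},m^6]$ and $R_i=[w_i^3,w_i^6]$ for $i\ge1$. They cover $[m^{-3},\infty)$. A number is *near* $R_i$ if it is within a factor $2$ of a point of $R_i$.

A level $j$ is *$i$-bad* for an active mark $\sigma$ if $x_{j-1}$ is near $R_i$ and at least one of the following holds:

- (B1) $|x_{j-1}/x_j-1|>4^{-i-1}$;
- (B2) $j$ has type $i$, and $f_\sigma(j)<\frac12\log w_i$.

**Lemma 3.7.** *For every $i$, $\mathbb E^*[\text{number of $i$-bad levels}]=O(h/\sqrt{w_i})$.*

*Proof.* Write $w=w_i$, and let $\chi_j$ indicate that $x_{j-1}$ is near $R_i$. In that case $x_{j-1}^{1/3}\ge w/(2m^2)$. Lemma 3.5 gives
$$\sum_j\mathbb E^*[\chi_j\Delta(C_{j-1})]=O(h/w).\tag{8}$$
By Lemma 3.4, condition (B1) contributes $O(16^ih/w)$, which is $O(h/\sqrt w)$.

For (B2), fix the outcome of the resampling, a level $j$ of type $i$, and a depth-$(j-1)$ cell $C$ whose sparsity is near $R_i$. Let $a$ be its address. From the main child of each $\frac12$-balanced slot $s$, independently choose a uniform active mark $\sigma_s$. *Link* consecutive balanced slots $s,s+1$ if the lowest common ancestor of their marks fixes $X_{a,s}$.

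By Lemma 3.3, a link fails only if $\sigma_{s+1}$ is a chance partner of $\sigma_s$. The main child of a balanced slot has at least $M(C)/(2w)\ge\ell_j/(4w^6)$ active marks. So a link fails with probability at most $\Pr[\sigma_s\text{ exposed}]+4/w$.

The balanced slots form maximal linked intervals. Their number is at most one plus the number of unbalanced slots and failed links. Applying Lemma 3.6 to each interval, and then Lemma 3.4, gives
$$\sum_s\mathbb E\,2^{-f_{\sigma_s}(j)}\le5+O(w\Delta(C))+\sum_s\Pr[\sigma_s\text{ exposed}].$$
Each of these main children has $\Theta(M(C)/w)$ active marks, and only $O(\Delta(C)M(C))$ active marks of $C$ lie elsewhere. Summing over the active marks of $C$, we obtain
$$\sum_\sigma2^{-f_\sigma(j)}=O\Big(\frac{M(C)}w+\Delta(C)M(C)+\#\{\sigma\text{ exposed at level }j\}\Big).$$
Now sum over cells and levels, and use (8) and Lemma 3.2(b):
$$\sum_{j\text{ of type }i}\mathbb E^*\big[\chi_j2^{-f_\sigma(j)}\big]=O(h/w).$$
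Under (B2) we have $2^{-f_\sigma(j)}>w^{-1/2}$, and the lemma follows. ∎

*Proof of Proposition 3.1.* Fix an active mark $\sigma$ and a starting level $j\in[h]$. If $x_{j-1}\ge m^{-3}$, choose $i$ with $x_{j-1}\in R_i$, and consider the block of $2\cdot4^i$ levels beginning at $j$. The start *fails* if $x_{j-1}<m^{-3}$, if $j=h$, or if its block contains an $i$-bad level.

By Lemmas 3.2(a) and 3.7, the $\mathbb E^*$-value of the number of failed starts is at most
$$\frac{12h}m+1+\sum_i2\cdot4^i\cdot O(h/\sqrt{w_i})=O(h/\sqrt m)<h/4.$$
Since $\mathbb E^*[1]\ge1/2$, some outcome has an active mark $\sigma$ with at least $h/2$ successful starts.

Consider a successful start. Inductively, the sparsity stays within a factor $2$ of $x_{j-1}$ throughout its block. Indeed, while it does so it is near $R_i$, so (B1) is false, and a product of at most $2\cdot4^i$ factors in $[1-4^{-i-1},1+4^{-i-1}]$ lies in $[1/2,2]$.

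The block does not extend past $h$. Otherwise $x_h\le1$ would be near $R_i$, forcing $i=0$ and then $j=h$. Hence the block contains a level $j'$ of type exactly $i$. As (B2) is false there,
$$f_\sigma(j')\log q_{j'}\ge\tfrac12\log w_i\cdot88\log w_i=44\cdot4^i\log^2m.$$
A level of type $i$ serves at most $2\cdot4^i$ starts in this way. By (2),
$$2\log N\ge\frac h2\cdot22\log^2m.\qquad∎$$

*Proof of Theorem 1.1.* Suppose first that $\log n/\alpha$ exceeds a large constant. Take
$$m=\big\lfloor(\log n/\alpha)^{1/8}\big\rfloor,\qquad h=\Big\lfloor\frac{\log(n/3)}{354\log m}\Big\rfloor.$$
Then $\alpha\le h/m^6$, and $G$ has at most $n$ vertices by (1). Proposition 3.1 gives $N\ge n^{\Omega(\log m)}$. Since $N=O(n\beta)$, the theorem follows in this case.

Otherwise we only need $\beta\ge n^{\Omega(1)}$. Take a unit-cost star centered at $r$, with each leaf a group. By soundness, a node in a canonical subtree of cost at most $\alpha$ serves at most $\alpha$ groups. By completeness, every group is served by such a node. Thus $\beta\ge(n-1)/\alpha$.

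For NW-GST, give cost $1$ to the sites, or to the leaves of the star, and cost $0$ to all other vertices. Every subgraph costs at least as much as before, and the paths used for completeness cost the same. The proof applies unchanged. ∎

## 4 Constructing the sparsifiers

We now prove Theorem 1.2, with notation independent of Section 3. Restrict $G$ to the component of $r$, contract its zero-cost edges, and let $d$ be its shortest-path metric. Put $g=\lceil72/\varepsilon\rceil$ and $\kappa=(3g)^g+3$. An integer $m\ge8$ will be chosen at the end.

### 4.1 Gadgets and Soundness

A *task* is a pick-one node carrying a list of vertices of $G$, called *ports*. The root task has the single port $r$. A task has two kinds of children.

- For each $v\in V$ there is a *closing leaf*, of cost $\sum_pd(v,p)$, summed over the ports. It belongs to $S_i'$ whenever $v\in S_i$.
- A *move* specifies a vertex $p$ and a division of the ports into two lists. It is a pick-all node with two child tasks, each receiving one list together with $p$. All these edges cost zero.

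By induction, a canonical subtree below a task yields a connected subgraph, of no greater cost, containing the ports and the vertices of the chosen closing leaves. Soundness therefore holds whichever moves we include.

For completeness, take a spanning tree of the root component of a given subgraph. Split vertices into copies so that each has at most two children. This gives a rooted tree $H$ on at most $2n$ vertices. Measure its edges by $d$, and let $\lambda$ be its total length. The case $\lambda=0$ is trivial.

We will cut the edges of $H$ one at a time, giving each a *label* in $V$. Each resulting *piece* corresponds to a task. Its ports are the labels of its incident cut edges, together with $r$ if it contains the root of $H$. A cut is a move, and a single vertex uses its closing leaf. By the triangle inequality, the resulting canonical subtree costs at most
$$\lambda+2\sum_e(\text{distance from the label of $e$ to the nearer end of $e$}).\tag{9}$$

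### 4.2 A simultaneous decomposition

A *branch vertex* is a vertex with two children.

**Lemma 4.1.** *For every ordering of $V(H)$ there are sets $W_1,\dots,W_g$ of branch vertices, with no vertex in more than two sets, that have the following property. Let $A$ be a nonempty prefix of the ordering, and let $c\in[g]$. Call $v$* blocked *if $v\in A$, or if $v\in W_c$ and both child subtrees of $v$ meet $A$. Then every component of unblocked vertices has at most $\kappa$ edges to blocked vertices.*

*Proof.* Process the vertices in order. Each claims the unclaimed part of its path to the root. This partitions $V(H)$ into paths. The first path has generation $0$, and a path hanging from one of generation $t$ has generation $t+1$.

On each path, consider the branch vertices other than its bottom vertex. Such a vertex arrives when the path hanging from it is claimed. Color these vertices by Theorem 2.2. Put one into $W_c$ if it has color $c$, or if its path has generation $c$ modulo $g$.

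Let $\Sigma$ be the union of the paths from $A$ to the root. It contains all blocked vertices. Call a vertex a *fork* if it has two children in $\Sigma$. An unblocked component $K$ disjoint from $\Sigma$ has one boundary edge. Otherwise its boundary edges are the edges of $\Sigma$ leaving the subtree $K\cap\Sigma$. Their number is at most two plus the number of forks in $K$.

By the coloring, $K$ contains fewer than $3g$ forks on each path. The bottom vertices of the paths in $\Sigma$ are blocked, so $K\cap\Sigma$ passes from a path to a child path only through a fork. All forks in generations congruent to $c$ are blocked. Thus $K$ contains at most $\sum_{t=1}^{g-1}(3g)^t\le(3g)^g$ forks. ∎

For a branch vertex $v$, let $\mu(v)$ be the smaller of the two heights measured from $v$ through its children. By induction, the sum of $\mu$ over a rooted subtree is its length minus its height. Hence
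$$\sum_v\mu(v)\le\lambda.\tag{10}$$

### 4.3 Cutting the solution

**Scales.** Give each vertex $x$ of $H$ a weight $s(x)$ equal to the length of its parent edge, if any, plus $\lambda/|V(H)|$. Then $s(H)=2\lambda$, and every piece $P$ has diameter at most $s(P)$.

Let $\rho_0$ be $4n$ times the longest edge length in $H$, and put $\rho_i=\rho_0m^{-i}$ for all integers $i$. A piece has *level* $i$ if $\rho_{i+1}<s(P)\le\rho_i$. Levels lie between $0$ and $\log_m(8n^2)$.

**Nets.** Let $b_i(x)$ be the size of the ball $B(x,\rho_i)$ in $V$. Scan $V$ by decreasing $b_i$, keeping a vertex if it is farther than $2\rho_i$ from all vertices already kept. This gives a net $N_i$. Every $x$ has a net point $\pi_i(x)$ with
$$d(x,\pi_i(x))\le2\rho_i,\qquad b_i(\pi_i(x))\ge b_i(x).$$
The radius-$\rho_i$ balls around net points are disjoint. Given $U\subseteq V$, rank the net points whose balls lie in $U$ by decreasing $b_i$. Each such point $p$ satisfies
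$$\operatorname{rank}(p)\le|U|/b_i(p).\tag{11}$$

Let $Y_i$ be the set of branch vertices with $\rho_{i+2}<\mu(v)\le\rho_{i-1}$. Apply Lemma 4.1 to the ordering of $V(H)$ by decreasing $b_{i+2}$. Among its $g$ sets, choose $W^{(i)}$ with
$$\mu(W^{(i)}\cap Y_i)\le\frac2g\,\mu(Y_i).\tag{12}$$

**Windows.** We cut each piece with at least two vertices in a *round*, and recurse on the resulting pieces. Suppose a round begins on a piece $P$ of level $i$. For each $0\le t\le i$ not already handled by an ancestor piece, choose $y\in P$ maximizing $b_t(y)$. Put $a_t=\pi_t(y)$ and open the *window* $U_t=B(a_t,5\rho_t)$. Descendant pieces inherit it. Every $x\in P$ satisfies
$$d(x,a_t)\le3\rho_t,\qquad b_t(a_t)\ge b_t(x),\qquad|U_t|\le b_{t-1}(x).\tag{13}$$

**Stages.** A round has a center $z\in P$, specified below, and stages $j=0,1,\dots$. In stage $j$, use $W^{(i)}$ and the prefix
$$A_j=\{x\in V(H):b_{i+2}(x)\ge|U_i|\,m^{-2^j}\}$$
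to define the blocked vertices. The blocked sets grow with $j$.

If $P\cap A_j$ is empty, do nothing. Otherwise, cut so that the piece containing $z$ becomes the intersection of $P$ with the unblocked component of $z$. If $z$ is blocked, isolate it. By Lemma 4.1, this takes at most $\kappa$ cuts, and the new piece of $z$ has at most $\kappa$ boundary edges within $P$. Pieces split off are left alone for the rest of the round. Thus every piece arising during the round has at most $2\kappa$ new ports.

Each cut edge has a blocked end $v$. Let $y$ be a vertex of $A_j$ nearest to $v$, and label the edge $\pi_{i+2}(y)$. Since $P$ meets $A_j$, we have $d(v,y)\le\rho_i$. Moreover, either $d(v,y)=0$, or $v\in W^{(i)}$ and $d(v,y)\le\mu(v)$. By (13), the radius-$\rho_{i+2}$ ball around the label lies in $U_i$. By (11), the label has rank at most $m^{2^j}$ there.

**Centers.** There are two kinds of rounds.

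- If $P$ has at most $6\kappa$ ports, run a *weight round*. Let $z$ be a centroid for $s$. Stop after the first stage that isolates $z$ or leaves its piece with weight at most $s(P)/2$.
- Otherwise run a *port round*. Count each port at the vertex of $P$ where it attaches, and let $z$ be a centroid for these counts. Continue until $z$ is isolated.

Inductively, every round starts with at most $8\kappa$ ports, and a port round leaves at most $4\kappa+2\kappa$ in each piece. So no task has more than $10\kappa$ ports, and port rounds are never consecutive. After a weight round, every piece is a single vertex or has at most half the weight. Each vertex therefore takes part in $O(\log n)$ rounds, of which $O(\log m)$ have any given level.

In a given round, let $j(x)$ be the least $j$ with $x\in A_j$. After stage $j(x)$, no further cut of that round affects the piece containing $x$.

**Lemma 4.2.** *For every $x\in V(H)$, the sum of $2^{j(x)}$ over the rounds containing $x$ is $O(\log n)$.*

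*Proof.* Put $\gamma_i=\log(b_{i-1}(x)/b_{i+2}(x))$. These terms telescope to a total of at most $3\log n$. If $j(x)\ge1$ in a level-$i$ round, then $x\notin A_{j(x)-1}$, and (13) gives $2^{j(x)-1}\log m<\gamma_i$. Hence $2^{j(x)}\le1+2\gamma_i/\log m$ in every case. Sum this using the bounds on the number of rounds. ∎

### 4.4 Completeness

**Lemma 4.3.** *The cost in (9) is at most*
$$\lambda\Big(1+\frac{36}g+O\Big(\frac{\kappa\log n\log\log n}m\Big)\Big).$$
*If $H$ is a path rooted at an end, the factor $\log\log n$ can be omitted.*

*Proof.* A label made at level $i$ is within $d(v,y)+2\rho_{i+2}$ of its edge. If $d(v,y)>\rho_{i+2}$, there are two possibilities.

- We have $v\in W^{(i)}\cap Y_i$. A vertex has at most three edges and belongs to at most three sets $Y_i$. By (10) and (12), these distances $d(v,y)$ total at most $18\lambda/g$.
- We have $\mu(v)>\rho_{i-1}$. Then $d(v,y)\le\rho_i\le\mu(v)/m$, and these distances total at most $3\lambda/m$.

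What remains is at most $3\rho_{i+2}\le3s(P)/m$ per cut, with at most $\kappa$ cuts per stage.

In a weight round, stage $j$ runs only if the vertices with $j(x)\ge j$ carry more than half the weight of $P$. The number of stages times $s(P)$ is thus at most $2\sum_{x\in P}s(x)(j(x)+1)$. By Lemma 4.2, this totals $O(\lambda\log n)$ over all weight rounds.

A port round has $O(\log\log n)$ stages, because $A_j=V(H)$ once $m^{2^j}\ge n$. The weights $s(P)$ of all rounds sum to $O(\lambda\log n)$. This proves the first bound. If $H$ is a path rooted at an end, every piece has at most two ports, so there are no port rounds. ∎

### 4.5 Size of the sparsifier

The *history* of a vertex $x$ is the sequence of moves applied to pieces containing $x$, together with the side containing $x$ after each move. By Lemma 4.2, it has $O(\kappa\log n)$ moves.

**Lemma 4.4.** *Every history has an encoding of $O(\kappa^2\log n\log m)$ bits that can be decoded in polynomial time without knowing $H$.*

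*Proof.* Encode $\rho_0$ by a pair of vertices. This determines all the nets. Then list the window openings and the moves in order, using a self-delimiting code for ranks.

Name $a_0$ directly. For $t\ge1$, the ball $B(a_t,\rho_t)$ lies in $U_{t-1}$. By (11) and (13), the rank of $a_t$ there is at most $b_{t-2}(x)/b_t(x)$. The logarithms of these ratios telescope, so all windows take $O(\log n)$ bits.

A move in stage $j$ takes $O(2^j\log m)$ bits for the rank of its label in the latest window. It takes $O(\kappa)$ bits for the division of the ports and the side. A round therefore takes $O(\kappa^22^{j(x)}\log m)$ bits. Lemma 4.2 completes the proof. ∎

*Proof of Theorem 1.2.* Enumerate all strings within the length bound of Lemma 4.4. Keep those that decode to valid sequences of moves within the above bounds on moves and ports. Let $T$ be the union of the corresponding paths from the root task. Add both child tasks of every included move, and all closing leaves of every task.

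The tree has height $O(\kappa\log n)$ and size $n^{O(\kappa^2\log m)}$, and it is built in time polynomial in this bound and the input size. It is sound by Section 4.1. For every $H$ it contains the canonical subtree constructed above, since each piece lies on the history of one of its vertices.

If $\alpha\le8$, take $m=\lceil C_\varepsilon\log n\log\log n\rceil$ for a large constant $C_\varepsilon$. Lemma 4.3 gives distortion at most $1+\varepsilon$.

If $\alpha>8$, replace the spanning tree of the solution with its Euler tour. This is a path on at most $2n$ vertex copies, of at most twice the cost. Take $m=\lceil C_\varepsilon\log n/\alpha\rceil$. The distortion is at most $3+O(\kappa\log n/m)\le\alpha$.

In both cases $\log m=O_\varepsilon(\log(2\log n/\alpha))$. ∎
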